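# Threshold plateaus and fragmenting inhibitory bumps in a stochastic neural field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bumps of persistent neural activity are a standard model of working memory for continuous variables. In fields with excitatory (E) and inhibitory (I) populations and Heaviside firing rates, stability and wandering are computed from the points where each population crosses its threshold. We ask what happens when the I population inhibits itself strongly. For exponential kernels on the line, above an explicit I–I strength, the stationary I profile cannot exceed its threshold. If I–I projections are no wider than E-to-I projections, an active I population instead rests exactly at threshold on an interval. We construct such *plateau bumps* and find a number $\lambda$, independent of the inhibitory time constant $\tau$, that governs their stability. They are unstable if $\lambda>0$, and locally exponentially stable up to translation for every $\tau$ if $\lambda<0$. We then drive a stable plateau bump with weak, spatially smooth, homogeneous multiplicative noise. The rescaled position of the E bump converges to a Brownian motion whose variance is explicit and independent of $\tau$. The I bump fragments: its active set approximates any prescribed subset of the plateau for a fraction of time that stays positive as the noise vanishes.

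## 1. Introduction

During the delay period of a spatial working memory task, a localized group of prefrontal neurons stays active, and the drift of this bump predicts the error in the subject's report [20]. Neural fields reproduce both the bump [3] and its diffusion [13]. When inhibition is given its own population, its speed becomes important, since slow inhibition destabilizes bumps [4, 16].

Cihak, Eissa, and Kilpatrick [5] described the noisy motion of the two populations by following four threshold crossings, two for each bump. In their approximation, noise of amplitude $\epsilon^{1/2}$ separates the E and I centers by $O(\epsilon^{1/2})$, and the pair diffuses together. The method has since been extended to short-term plasticity [6] and to two interneuron classes [2]. These analyses assume that every active population crosses its threshold with nonzero slope.

The I–I coupling in [5] is either absent or fifteen times weaker than the E-to-I coupling, yet it noticeably enlarges the stable region. In cortex, parvalbumin interneurons inhibit one another strongly [15]. What becomes of the two bumps, and of their wandering, when this coupling is not weak?

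Here we show that the threshold crossings of the I bump disappear. Above an explicit coupling strength, no stationary I profile exceeds threshold. When I–I projections are no wider than E-to-I projections, an active I population sits at threshold on an interval and fires there at an intermediate rate (Section 3.1). Small perturbations of this state evolve at the E edges as though inhibition were instantaneous. If an explicit eigenvalue $\lambda$ is negative, the bump is locally stable for every inhibitory time constant $\tau$ (Theorem 3.5). By contrast, every bump in [5] is unstable for large $\tau$.

Our stochastic results concern plateau bumps with $\lambda<0$. We use the multiplicative noise of [5], with smooth spatial correlations and with its square-root amplitude smoothed near zero. On times of order $1/\epsilon$, the E bump converges to a Brownian motion that does not depend on $\tau$ (Theorem 4.4). The I active set does not remain close to any one shape, and its center of mass makes excursions of order one from the E center, however weak the noise (Theorem 4.5). Both results are proved for the full field equations.

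Motion along a discontinuity is classical [8], and Harris and Ermentrout [11] studied it for the space-clamped Wilson–Cowan equations. Fast tracking by recurrent inhibition, and rate profiles fixed by input cancellation, are familiar from balanced networks [18, 19]. To our knowledge, the stability and wandering of bumps with a threshold plateau have not been analyzed. The rigorous phase reductions of [1, 12] require a differentiable nonlinearity, whereas the vector field here is discontinuous at the bump itself. We replace differentiability by monotonicity and by an estimate on noise-driven threshold crossings (Lemma 4.3).

## 2. The Model

For $x\in\mathbb R$, we consider the Itô system

$$
\begin{aligned}
du&=[-u+w_{ee}*H(u-\theta_u)-w_{ei}*\rho]\,dt+\epsilon^{1/2}g(u)\,dW_u,\\
\tau\,dv&=[-v+w_{ie}*H(u-\theta_u)-w_{ii}*\rho]\,dt+\epsilon^{1/2}g(v)\,dW_v .
\end{aligned}\tag{2.1}
$$

Here $H$ is the Heaviside function and $w_{jk}(x)=A_{jk}e^{-|x|/\sigma_{jk}}$. All of $A_{jk},\sigma_{jk},\theta_u,\theta_v,\tau$ are positive. The I firing rate obeys

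$$
\rho=1\ \text{ if } v>\theta_v,\qquad \rho=0\ \text{ if } v<\theta_v,\qquad \rho\in[0,1]\ \text{ if } v=\theta_v. \tag{2.2}
$$

This is the rule obtained from increasingly steep firing rates (see the proof of Lemma 3.3). For $\epsilon>0$, the solutions we study satisfy $\rho=H(v-\theta_v)$ almost everywhere (Lemma 4.2).

The function $g$ is smooth with bounded derivatives and $g(0)=0$. It equals $\sqrt{|\cdot|}$ outside a small closed neighborhood of zero that contains neither threshold. The noises are jointly Gaussian and Brownian in time. Their spatial covariances $C_u(x-y)$, $C_v(x-y)$ and cross-covariance $C_c(x-y)$ are smooth and even. We assume that $C_v$ is integrable and not identically zero.

We work in a norm adapted to $w_{ii}$, an idea related to the gradient formulation in [14]. Give $H^1(\mathbb R)$ the inner product

$$
\langle p,q\rangle_1=\frac1{2A_{ii}\sigma_{ii}}\int(pq+\sigma_{ii}^2p'q')\,dx .
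$$

Since $(1-\sigma_{ii}^2\partial_x^2)w_{ii}$ is a point mass of size $2A_{ii}\sigma_{ii}$, we have $\langle w_{ii}*m,q\rangle_1=\int qm$ whenever $m$ is a finite measure or an $L^2$ function. Let $\mathcal K$ be the bounded Fourier multiplier $\hat w_{ei}/\hat w_{ii}$. For pairs $D=(p,\phi)\in H^1\times H^1$, use the equivalent Hilbert norm

$$
\|D\|^2=c_0\|p-\tau\mathcal K\phi\|_1^2+\tau\|\phi\|_1^2 .
$$

With $Z=(u,v)$ and $Bm=(w_{ei}*m,\ \tau^{-1}w_{ii}*m)$, write Eq. (2.1) as

$$
dZ=[F(Z)-B\rho]\,dt+\epsilon^{1/2}G(Z)\,dW .
$$

For sufficiently small $c_0>0$, there is $c>0$ such that

$$
\langle Bm,D\rangle=\int m\phi\,dx,\qquad \langle(p,\phi/\tau),D\rangle\ge 2c\|D\|^2. \tag{2.3}
$$

The identity follows from $w_{ei}*m=\mathcal K(w_{ii}*m)$. For the inequality, put $z=p-\tau\mathcal K\phi$. Its left side is then $c_0\|z\|_1^2+c_0(\tau-1)\langle\mathcal K\phi,z\rangle_1+\|\phi\|_1^2$.

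Because $(\rho-\tilde\rho)(v-\tilde v)\ge0$, Eq. (2.3) shows that the I firing rate never increases the distance between two solutions.

## 3. Deterministic Analysis

### 3.1. Stationary Solutions

Suppose the E active region is $[-a,a]$. The stationary I equation is

$$
V=J-w_{ii}*\rho,\qquad J=w_{ie}*\mathbf 1_{[-a,a]}, \tag{3.1}
$$

together with Eq. (2.2). The *Broad* bumps of [5] have $\rho=1$ on an interval, and the *Narrow* bumps have $\rho=0$. Put $S=2A_{ie}\sigma_{ie}$ and $s=\sigma_{ii}/\sigma_{ie}$. For bounded $V$, Eq. (3.1) is equivalent to

$$
V-\sigma_{ii}^2V''=f-2A_{ii}\sigma_{ii}\rho,\qquad f=s^2S\,\mathbf 1_{[-a,a]}+(1-s^2)J. \tag{3.2}
$$

**Proposition 3.1.** *Eq. (3.1) has at most one solution. Suppose that*

$$
2A_{ii}\sigma_{ii}>S\max(1,s^2)-\theta_v. \tag{3.3}
$$

*(i) Any solution has $V\le\theta_v$ and $\rho<1$ almost everywhere. In particular, there is no Broad bump.*

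*(ii) If $s\le1$ and $J(0)>\theta_v$, a solution exists. It satisfies $V=\theta_v$ on $P=[-b,b]$ and $V<\theta_v$ elsewhere, where $b>0$ and*

$$
J(b)+\sigma_{ii}J'(b)=\theta_v,\qquad \rho=\frac{f-\theta_v}{2A_{ii}\sigma_{ii}}\,\mathbf 1_P .
$$

*On $P$, the rate $\rho$ is bounded away from $0$ and $1$.*

*Proof.* Since $V\le J$, the rate $\rho$ has compact support and $V\in H^2$. Two solutions satisfy $\|V-\tilde V\|_1^2=-\int(\rho-\tilde\rho)(V-\tilde V)\le0$. Hence $V$ is unique, and so is $\rho$ by Eq. (3.2).

(i) Since $0\le J\le S$, we have $f\le S\max(1,s^2)$. Multiplying Eq. (3.2) by $\psi=(V-\theta_v)_+$ gives

$$
\int(\psi^2+\sigma_{ii}^2\psi'^2)=\int(f-\theta_v-2A_{ii}\sigma_{ii})\psi\le0,
$$

so $V\le\theta_v$. Almost everywhere on $\{V=\theta_v\}$ we have $V''=0$, and therefore $\rho=(f-\theta_v)/(2A_{ii}\sigma_{ii})<1$.

(ii) Now $f$ is nonnegative and nonincreasing on $[0,\infty)$, and tends to zero. Set

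$$
\Theta(x)=J(x)+\sigma_{ii}J'(x)=\sigma_{ii}^{-1}\int_0^\infty f(x+y)e^{-y/\sigma_{ii}}\,dy .
$$

For $x\ge0$ with $\Theta(x)>0$, we have $\Theta(x)<f(x+)$. Since $\sigma_{ii}\Theta'=\Theta-f$, the function $\Theta$ decreases strictly while it is positive. As $\Theta(0)=J(0)>\theta_v$, there is a unique $b>0$ with $\Theta(b)=\theta_v$. Moreover $f\ge f(b+)>\theta_v$ on $P$. With Eq. (3.3), this gives the bounds on $\rho$.

Define an even function by $V=\theta_v$ on $P$ and $V+\sigma_{ii}V'=\Theta$ for $x>b$. Then $V'(b)=0$, Eq. (3.2) holds, and for $x>b$

$$
V(x)-\theta_v=\sigma_{ii}^{-1}\int_b^xe^{-(x-y)/\sigma_{ii}}(\Theta(y)-\theta_v)\,dy<0. \qquad\square
$$

For $s=1$, condition (3.3) is sharp. Under the reverse strict inequality, $(f-\theta_v)/(2A_{ii}\sigma_{ii})$ never lies in $[0,1]$, so $\{V=\theta_v\}$ has measure zero.

**Definition.** A *plateau bump* is an even stationary solution $Z_*=(U,V)$, with I rate $\rho_*$, such that:

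- $U>\theta_u$ for $|x|<a$, $U<\theta_u$ for $|x|>a$, and $\alpha:=-U'(a)>0$;
- $V=\theta_v$ on $P=[-b,b]$ with $b>0$, and $V<\theta_v$ elsewhere;
- $\rho_*$ is bounded away from $0$ and $1$ on $P$.

Our theorems apply to any plateau bump, with no further restriction on the kernel widths. For the baseline architecture of [5], these bumps are explicit.

**Proposition 3.2.** *Let $\sigma_{ei}=\sigma_{ie}=\sigma_{ii}=\sigma>\sigma_{ee}$, $r=1-\theta_v/S$, and $\kappa=A_{ei}/A_{ii}$. Suppose that $A_{ii}>rA_{ie}$, that $e^{-a/\sigma}<r$, and that*

$$
\theta_u=U_e-U_i,\qquad U_e=A_{ee}\sigma_{ee}(1-e^{-2a/\sigma_{ee}}),\qquad U_i=\kappa A_{ie}\sigma(r^2-e^{-2a/\sigma}).
$$

*Set $b=a+\sigma\ln r$, $\rho_*=(rA_{ie}/A_{ii})\mathbf 1_P$, and $U=w_{ee}*\mathbf 1_{[-a,a]}-w_{ei}*\rho_*$. If $U(0)>\theta_u$, this defines a plateau bump.*

*Proof.* On $[0,a]$ we have $\Theta(x)=S(1-e^{-(a-x)/\sigma})$, so Proposition 3.1 gives $b$ and $\rho_*$. For $x\ge a$,

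$$
U(x)=U_ee^{-(x-a)/\sigma_{ee}}-U_ie^{-(x-a)/\sigma}.
$$

Hence $U(a)=\theta_u$, $U<\theta_u$ beyond $a$, and $\alpha=U_e/\sigma_{ee}-U_i/\sigma>0$.

On $[0,b]$ we have $U'=c_1\sinh(x/\sigma)-c_2\sinh(x/\sigma_{ee})$ with $c_1,c_2>0$. On $[b,a]$, $U$ is strictly concave. Thus $U'$ changes sign at most once on $(0,a]$, from positive to negative, and $U>\theta_u$ on $[0,a)$. $\square$

For example, take the values $A_{ee}=0.5$, $A_{ei}=A_{ie}=0.15$, $\sigma_{ee}=1$, $\sigma=2$ of [5]. At $\theta_v=0.3$, Broad bumps are excluded once $A_{ii}>0.075$. With $A_{ii}=0.15$ and $\theta_u=0.45$, we obtain a plateau bump with

$$
a=\ln10,\qquad b=\ln2.5,\qquad \rho_*=\tfrac12\mathbf 1_P,\qquad \alpha=0.4725,\qquad U(0)\approx0.79. \tag{3.4}
$$

### 3.2. Perturbations of position and width

Fix a plateau bump and $\tau>0$. Constants denoted by $C$ may depend on these choices, but never on $\epsilon$.

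Let $|Z|_2$ be the larger of the $H^2$ norms of $u$ and $v$. Active regions have measure at most $C\|Z\|^2$. Hence some $R_0$ bounds the $H^2$ norms of both total synaptic inputs in Eq. (2.1) whenever $\|Z-Z_*\|\le1$. In particular $|Z_*|_2\le R_0$. Define

$$
\mathcal N_\delta=\{Z:\ \|Z-Z_*\|<\delta,\ |Z|_2<R_0+2\}.
$$

Throughout, $\delta$ is small, and $\omega(\delta)$ denotes a deterministic quantity tending to zero with $\delta$.

By interpolation, elements of $\mathcal N_\delta$ are $\omega(\delta)$-close to $Z_*$ in $C^1$. Their E active region is therefore an interval $[x_1,x_2]$. Also $v<\theta_v$ outside $P_\eta=[-b-\eta,b+\eta]$, for some $\eta=\omega(\delta)$.

Let $Z,\tilde Z\in\mathcal N_\delta$ and $D=Z-\tilde Z=(p,\phi)$. The mean value theorem and the embedding $H^1\subset C^{1/2}$ give $x_2-\tilde x_2=p(a)/\alpha$ and $x_1-\tilde x_1=-p(-a)/\alpha$, up to errors $\omega(\delta)\|D\|$. Since translation is continuous in $H^1$,

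$$
\|F(Z)-F(\tilde Z)-LD\|\le\omega(\delta)\|D\|, \tag{3.5}
$$

where

$$
LD=\big(-p+w_{ee}*\pi,\ \tau^{-1}(-\phi+w_{ie}*\pi)\big)
$$

and $\pi$ is the measure with masses $p(\pm a)/\alpha$ at $\pm a$.

The I rate cannot be linearized in this way. We instead find functionals that it barely affects. Put $h=w_{ei}(\cdot-a)$, and let $\mu$ be the finite signed measure on $P$ satisfying

$$
w_{ii}*\mu=h\quad\text{on }P. \tag{3.6}
$$

Explicitly, extend $h|_P$ to a continuous function $k$ that is a multiple of $e^{-|x|/\sigma_{ii}}$ on each side of $P$. Then $\mu=(k-\sigma_{ii}^2k'')/(2A_{ii}\sigma_{ii})$. Define

$$
\Lambda_\pm D=p(\pm a)-\tau\int\phi(\pm y)\,\mu(dy),\qquad
\Lambda=\frac{\Lambda_+-\Lambda_-}{2\alpha},\qquad \Gamma=\frac{\Lambda_++\Lambda_-}{2\alpha}.
$$

The functional $\Lambda$ measures position and $\Gamma$ measures width. We need three properties.

*Insensitivity to the I rate.* The function $h-k$ is Lipschitz and vanishes on $P$. Let $\chi_\eta$ be a piecewise linear cutoff equal to $1$ on $P_\eta$ and $0$ outside $P_{2\eta}$. Then $k^\eta=k+\chi_\eta(h-k)$ equals $h$ on $P_\eta$, and $\|k^\eta-k\|_1=O(\eta^{1/2})$. The functional $\Lambda_+^\eta D=p(a)-\tau\langle k^\eta,\phi\rangle_1$ and its mirror image $\Lambda_-^\eta$ therefore satisfy

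$$
\|\Lambda_\pm^\eta-\Lambda_\pm\|\le\omega(\delta),\qquad \Lambda^\eta_\pm Bm=0\quad\text{if } \operatorname{supp}m\subset P_\eta. \tag{3.7}
$$

*The width eigenvalue.* Set

$$
w_0=w_{ee}(0)-\int w_{ie}(y-a)\,\mu(dy),\qquad w_1=w_{ee}(2a)-\int w_{ie}(y+a)\,\mu(dy),\qquad \lambda=\frac{2w_1}{\alpha}. \tag{3.8}
$$

None of these quantities involves $\tau$. By Eq. (3.2), $\rho_*'$ is a finite measure supported in $P$. Using Eq. (3.6) and $V'=0$ on $P$, we find

$$
(w_{ei}*\rho_*)'(a)=\int(w_{ii}*\mu)\,d\rho_*'=\int(w_{ii}*\rho_*)'\,d\mu=\int J'\,d\mu .
$$

Substitution in $U'(a)$ gives $\alpha=w_0-w_1$. It follows that

$$
\Lambda_\pm LD=\frac{w_1}{\alpha}\big(p(a)+p(-a)\big)+\int\phi(\pm y)\,\mu(dy),
$$

and hence

$$
|\Lambda LD|+|\Gamma LD-\lambda\Gamma D|\le C\|\phi\|_{C(P)}. \tag{3.9}
$$

In the setting of Proposition 3.2, $\mu$ is a point mass $\kappa r$ at $b$, and

$$
\lambda=\frac2\alpha\big[w_{ee}(2a)-\kappa w_{ie}(2a)\big].
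$$

The example (3.4) has $\lambda=-0.02/0.4725<0$.

*Recentering.* We have $\Lambda Z_*=0$ and $\Lambda Z_*'=-1$. For $Z\in\mathcal N_\delta$, the function $y\mapsto\Lambda Z(\cdot+y)$ thus has derivative close to $-1$ near zero. It has a unique small root $\xi(Z)=O(\delta)$. Put $Y(Z)=Z(\cdot+\xi(Z))-Z_*$. Subtracting the equations for two roots, and then using the $H^2$ bound, gives

$$
\begin{aligned}
|\xi(Z)-\xi(\tilde Z)-\Lambda D|&\le\omega(\delta)\|D\|,\\
\|Y(Z)-Y(\tilde Z)-D(\cdot+\xi(Z))\|&\le C|\xi(Z)-\xi(\tilde Z)|.
\end{aligned}\tag{3.10}
$$

In particular, $\|Y(Z)\|$ is comparable to the distance from $Z$ to the translates of $Z_*$.

### 3.3. Comparing nearby solutions

We allow $\epsilon\ge0$ in this subsection, since the same estimates are needed in Section 4. We use standard Hilbert-space Itô calculus [7]. For $j=1,2$, multiplying either noise by $\psi\in H^j$ gives an $H^j$-valued Wiener process whose covariance has trace at most $C\|\psi\|_{H^j}^2$.

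**Lemma 3.3.** *From each initial state in $\mathcal N_\delta$, Eqs. (2.1)–(2.2) have a pathwise unique solution, continuous in $H^2\times H^2$, up to its exit from $\mathcal N_\delta$.*

*Proof.* Extend $x_1,x_2$ from $\mathcal N_\delta$ to bounded Lipschitz functions on $H^1\times H^1$, and write the E inputs as $\int_{x_1}^{x_2}w_{je}(\cdot-y)\,dy$. Cut off $G$ outside a large ball. Then $F$ and $G$ are globally Lipschitz.

Replace $\rho$ by $H_n(v)$, where $H_n$ is Lipschitz and nondecreasing, vanishes below $\theta_v-1/n$, and equals $1$ above $\theta_v+1/n$. The resulting solutions $Z_n$ have second moments bounded uniformly in large $n$, because $\|H_n(v)\|_{L^2}\le C\|v\|_{L^2}$.

The product $(H_n(v)-H_l(\tilde v))(v-\tilde v)$ is negative only where $|v-\tilde v|\le1/n+1/l$ and $v>\theta_v/2$. By Eq. (2.3), Itô's formula, and the Burkholder–Davis–Gundy (BDG) and Gronwall inequalities,

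$$
\mathbb E\sup_{t\le T}\|Z_n-Z_l\|^2\le C_T(1/n+1/l).
$$

The limit of $Z_n$, together with a weak $L^2$ limit of $H_n(v_n)$, solves the extended equation with Eq. (2.2). The same estimate without the error term gives uniqueness.

Finally, regard the synaptic inputs and the cutoff as given processes. The remaining equation is locally Lipschitz in both $H^1$ and $H^2$, so its local $H^2$ solution coincides with $Z$. It cannot blow up, since $\|g(u)\|_{H^2}\le C(1+\|u\|_\infty)\|u\|_{H^2}$. $\square$

Fix $T\ge1$, on which constants may now depend. If $|Z(0)|_2\le R_0+1$, variation of constants gives, before exit,

$$
|Z(t)|_2\le R_0+e^{-t/\max(1,\tau)}+N(t). \tag{3.11}
$$

Here $N$ is the norm of a stochastic convolution. Its supremum on $[0,T]$, stopped at exit, is $O(\epsilon^{1/2})$ in every $L^q(\Omega)$.

Let $Z$ be a solution. Let $\tilde Z$ be either a second solution with the same noise or the noiseless state $Z_*$. Stop at the time $T'$ at which either leaves $\mathcal N_\delta$, or at $T$ if that is earlier. With $D=(p,\phi)=Z-\tilde Z$ and $m=\rho-\tilde\rho$,

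$$
dD=[F(Z)-F(\tilde Z)-Bm]\,dt+dM, \tag{3.12}
$$

where $M$ is a martingale starting at zero. Let $Q=2\int\langle D,dM\rangle+[M]$, where $[M]$ is the scalar quadratic variation. A superscript star denotes the supremum of the norm over $[0,T']$. Put

$$
K^2=\|D(0)\|^2+Q^*,\qquad
\mathcal E=\Big(\int_0^{T'}\|\phi\|_{L^1(P)}\,dt\Big)^{1/3}(D^*)^{2/3}+\omega(\delta)(D^*+M^*).
$$

**Lemma 3.4.** *The following bounds hold pathwise.*

*(a) $(D^*)^2+\int_0^{T'}\!\int m\phi\,dx\,dt\le CK^2$.*

*(b) Suppose that $\Lambda D(0)=0$ and that neither solution exits by time $T$. Let $(\xi,Y')$ and $(\tilde\xi,\tilde Y')$ be the positions and recentered profiles at time $T$. Then*

$$
\begin{aligned}
|\xi-\tilde\xi-\Lambda M(T)|&\le C\mathcal E,\\
|\Gamma(Y'-\tilde Y')-e^{\lambda T}\Gamma D(0)|&\le C(\mathcal E+M^*),\\
\|Y'-\tilde Y'\|&\le e^{-cT}\|D(0)\|+\beta_T|\Gamma D(0)|+C(\mathcal E+M^*+\sqrt{Q^*}).
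\end{aligned}
$$

*The constant $\beta_T$ tends to zero as $T\to\infty$ if $\lambda<0$.*

*(c) If $\tilde Z=Z_*$, then $\int_0^{T'}\|\phi\|_{L^1(P)}\,dt\le CK^2$ and $\mathcal E\le CK^{4/3}+C\omega(\delta)(K+M^*)$.*

*Proof.* By Eqs. (2.3) and (3.5),

$$
d\|D\|^2+2\Big(\int m\phi\,dx\Big)dt\le\big[-2c\|D\|^2+C_0\big(p(a)^2+p(-a)^2\big)\big]dt+dQ, \tag{3.13}
$$

with $C_0$ independent of $T$. Since $m\phi\ge0$, Gronwall's inequality gives (a).

For (b), the Gagliardo–Nirenberg inequality $\|\phi\|_{C(P)}^3\le C\|\phi\|_{L^1(P)}\|\phi\|_{H^1}^2$ and Hölder's inequality give

$$
\int_0^T\|\phi\|_{C(P)}^2\,dt\le C\mathcal E^2 .
$$

Apply $\Lambda_\pm^\eta$ to Eq. (3.12). The term $Bm$ drops out by Eq. (3.7). Using Eqs. (3.5), (3.7), and (3.9), and Gronwall's inequality for $\Gamma$, we obtain for $t\le T$

$$
|\Lambda D(t)-\Lambda M(t)|\le C\mathcal E,\qquad |\Gamma D(t)-e^{\lambda t}\Gamma D(0)|\le C(\mathcal E+M^*).
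$$

Next, $|p(\pm a)|$ is at most a $T$-independent multiple of $|\Lambda D|+|\Gamma D|+\|\phi\|_{C(P)}$. Insert this in Eq. (3.13) and integrate against $e^{-2c(T-t)}$. Integration by parts bounds the contribution of $dQ$ by $2Q^*$. This gives the third estimate with $D(T)$ on the left, where $\beta_T^2$ is a $T$-independent multiple of

$$
\int_0^Te^{2\lambda t-2c(T-t)}\,dt .
$$

Eq. (3.10) transfers all three estimates to the recentered quantities. Here we use that translation by $\xi$ preserves $\|D\|$ and changes $\Gamma D$ by at most $C|\xi|^{1/2}\|D\|$.

For (c), on $P$ we have $m=1-\rho_*$ where $\phi>0$, and $m=-\rho_*$ where $\phi<0$. Thus $|\phi|\le Cm\phi$ on $P$, and (a) applies. $\square$

Part (c) is where the plateau acts. The dissipation is linear in $\phi$ while the available energy is quadratic. A perturbation of size $K$ therefore leaves only $O(K^{4/3})$ on the plateau, on average over time.

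### 3.4. Stability for every inhibitory timescale

**Theorem 3.5.** *Let $Z_*$ be a plateau bump, let $\epsilon=0$, and let $\tau>0$ be arbitrary.*

*If $\lambda<0$, there are $\delta_1,c_1,C>0$, depending on $\tau$, with the following property. Whenever $\|Z(0)-Z_*\|\le\delta_1$ and $|Z(0)-Z_*|_2\le1$, the solution is global and, for some $x_\infty$,*

$$
\|Z(t)-Z_*(\cdot-x_\infty)\|\le Ce^{-c_1t}\|Z(0)-Z_*\| .
$$

*If $\lambda>0$, the family of translates of $Z_*$ is unstable.*

*Proof.* Recenter the initial state as $Z_*+Y$ with $\Lambda Y=0$. Apply Lemma 3.4 with $\tilde Z=Z_*$ and $M=Q=0$. By (a) and Eq. (3.11), the solution stays in $\mathcal N_{C\|Y\|}$ on $[0,T]$ and retains the bound $|Z|_2\le R_0+1$. By (c), $\mathcal E=o(\|Y\|)$.

If $\lambda<0$, choose $T$ so that

$$
e^{-cT}+\beta_T\|\Gamma\|\le\tfrac18. \tag{3.14}
$$

For small $Y$, (b) gives $\|Y'\|\le\|Y\|/4$ and $|\xi|\le\|Y\|$. On iterating, the profiles and the successive shifts decay geometrically. Part (a) controls intermediate times.

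If $\lambda>0$, choose $T$ with $e^{-cT}\le1/2$ and $e^{\lambda T}\ge3$. Fix $k_0\ge\beta_T$. For small $Y$ in the cone $\|Y\|\le k_0|\Gamma Y|$, (b) gives

$$
|\Gamma Y'|\ge2|\Gamma Y|,\qquad \|Y'\|\le2k_0|\Gamma Y| .
$$

So the cone is preserved, and $|\Gamma Y|$ doubles at each step until $\|Y\|$ reaches a fixed size. For large $k_0$, the cone contains arbitrarily small smooth perturbations $(p,0)$ with $p$ even and $p(a)\ne0$. $\square$

For a Broad bump, the nonzero shift eigenvalue is $M_u-M_v$ in the notation of [5], where $M_u>0$ is independent of $\tau$ and $M_v\propto1/\tau$. Every Broad bump is therefore linearly unstable for large $\tau$. A plateau bump with $\lambda<0$ never loses stability in this way, nor through an oscillatory instability.

## 4. Analysis of stochastic bump motion

From now on $\lambda<0$, the time $T$ satisfies Eq. (3.14), and $\delta=\epsilon^{1/8}$. We write $O(\epsilon^\infty)$ for a quantity that is $O(\epsilon^j)$ for every $j$.

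We must follow the bump for order $1/\epsilon$ steps of length $T$. The error in each step is $o(\epsilon^{1/2})$, which is too large to sum directly. We show that the field forgets its profile geometrically fast, so that these errors cancel by reflection symmetry.

### 4.1. A Markov chain in the moving frame

Let

$$
\mathcal S=\{Y:\ \Lambda Y=0,\ \|Y\|\le\epsilon^{1/4},\ |Z_*+Y|_2\le R_0+1\}.
$$

For $Y\in\mathcal S$, run Eq. (2.1) from $Z_*+Y$ for time $T$. The step *succeeds* if the solution stays in $\mathcal N_\delta$ and $Y(Z(T))\in\mathcal S$. In that case set $(\xi,Y')=(\xi(Z(T)),Y(Z(T)))$. Otherwise set $(\xi,Y')=(0,0)$.

**Lemma 4.1.** *Uniformly in $Y\in\mathcal S$, the step fails with probability $O(\epsilon^\infty)$. For each $q\ge2$ and all sufficiently small $\epsilon$,*

$$
\mathbb E\|Y'\|^q\le2^{-q}\|Y\|^q+C_q\epsilon^{q/2}, \tag{4.1}
$$

$$
\mathbb E\big|\xi-\epsilon^{1/2}\Lambda G(Z_*)W(T)\big|^2\le o(1)(\|Y\|^2+\epsilon), \tag{4.2}
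$$

$$
\mathbb E\int_0^{T'}\|v-\theta_v\|_{L^1(P)}\,dt\le C(\|Y\|^2+\epsilon). \tag{4.3}
$$

*Proof.* Take $\tilde Z=Z_*$, so that $[M]\le C\epsilon$. With norms taken over the probability space, BDG gives

$$
\|M^*\|_{L^q}\le C_q\epsilon^{1/2},\qquad \|Q^*\|_{L^{q/2}}\le C_q\big(\epsilon^{1/2}\|D^*\|_{L^q}+\epsilon\big).
$$

Combining this with Lemma 3.4(a) yields

$$
\|K\|_{L^q}\le C_q(\|Y\|+\epsilon^{1/2}),\qquad \|\sqrt{Q^*}\|_{L^q}\le C_q(\epsilon^{1/4}\|Y\|^{1/2}+\epsilon^{1/2}).
$$

Lemma 3.4(c) now gives Eq. (4.3), and also $\|\mathcal E\|_{L^q}=o(1)(\|Y\|+\epsilon^{1/2})$.

By Markov's inequality, $M^*+\sqrt{Q^*}+N^*\le\epsilon^{1/3}$ with probability $1-O(\epsilon^\infty)$. On this event, $D^*=O(\epsilon^{1/4})$ and $\mathcal E=o(\epsilon^{1/4})$. Eq. (3.11) and Lemma 3.4(b) then show that the step succeeds.

Lemma 3.4(b), Eq. (3.14), and Young's inequality bound the $L^q$ norm of $\|Y'\|$ by $\|Y\|/4+C_q\epsilon^{1/2}$. This implies Eq. (4.1). Eq. (4.2) follows from the first estimate in (b), since replacing $G(Z)$ by $G(Z_*)$ in $M$ has mean-square cost at most $C\epsilon\,\mathbb E(D^*)^2$. $\square$

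### 4.2. Threshold crossings on the plateau

Lemma 3.4(c) does not apply to two noisy solutions. Wherever both lie on the same side of threshold, $m=0$ and no dissipation occurs. We need the noise to place the threshold between them often enough.

Fix $x\in P_\eta$ and put $y_t=(v(x,t)-\theta_v)/\epsilon$. Up to time $T'$, this is a real semimartingale with drift $j_t/\epsilon$ and quadratic variation rate $\nu_t/\epsilon$, where

$$
j_t=\tau^{-1}[-v+w_{ie}*H(u-\theta_u)-w_{ii}*\rho](x,t),\qquad \nu_t=\tau^{-2}g(v(x,t))^2C_v(0).
$$

We have uniform bounds $|j_t|\le \bar j$ and $0<\underline\nu\le\nu_t\le\bar\nu$.

**Lemma 4.2.** *For all $\zeta>0$ and $x\in P_\eta$,*

$$
\mathbb E\int_0^{T'}\mathbf 1_{\{|y_t|\le\zeta\}}\,dt\le C\zeta .
$$

*In particular, almost surely, $\rho=H(v-\theta_v)$ for almost every $(x,t)$ with $t\le T'$.*

*Proof.* Choose a convex $C^2$ function $\psi$ with $\psi''\ge1$ on $[-\zeta,\zeta]$ and $|\psi'|\le2\zeta$. Itô's formula gives

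$$
\tfrac12\mathbb E\int_0^{T'}\nu_t\psi''(y_t)\,dt\le2\zeta\big(\mathbb E|v(x,T')-v(x,0)|+\bar jT\big).
$$

For the last assertion, let $\zeta\to0$ and recall that $v<\theta_v$ outside $P_\eta$. $\square$

**Lemma 4.3.** *Run one step from $Y,\tilde Y\in\mathcal S$ with the same noise, and put $d=\|Y-\tilde Y\|$. There is a constant $L_0\ge1$ such that*

$$
\mathbb E\big(\|Y'-\tilde Y'\|+|\xi-\tilde\xi|\big)\le L_0d+O(\epsilon^\infty). \tag{4.4}
$$

*For each fixed $R$ and all sufficiently small $\epsilon$, if $\|Y\|,\|\tilde Y\|\le R\epsilon^{1/2}$, then*

$$
\mathbb E\|Y'-\tilde Y'\|\le d/4+O(\epsilon^\infty). \tag{4.5}
$$

*Proof.* We may assume $d>0$. Time integrals below run over $[0,T']$. Now $[M]\le C\epsilon(D^*)^2$, so BDG gives $\mathbb EQ^*\le C\epsilon^{1/2}\mathbb E(D^*)^2$. By Lemma 3.4(a),

$$
\mathbb E(D^*)^2+\mathbb E\iint m\phi\le Cd^2,\qquad \mathbb E(M^*+\sqrt{Q^*})\le C\epsilon^{1/4}d. \tag{4.6}
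$$

Since $\mathcal E\le C(D^*+M^*)$, Lemma 3.4(b) gives Eq. (4.4).

For Eq. (4.5), it suffices to prove

$$
\mathbb E\int\|\phi\|_{L^1(P)}\,dt=o(1)\,d. \tag{4.7}
$$

Indeed, Hölder's inequality then gives $\mathbb E\mathcal E=o(1)d$, and Lemma 3.4(b) with Eq. (3.14) finishes the proof.

*Step 1: the rates rarely disagree.* Where $m\ne0$, the variables $y$ and $\tilde y$ have opposite signs, so $|y|\le|\phi|/\epsilon$. Hence, on $P_\eta$,

$$
|m|\le\mathbf 1_{\{|y|\le\zeta\}}+\frac{m\phi}{\epsilon\zeta}.
$$

Take $\zeta=d\epsilon^{-1/2}$. Lemma 4.2 and Eq. (4.6) give

$$
\mathbb E\int\|m\|_{L^1(\mathbb R)}\,dt\le Cd\epsilon^{-1/2}. \tag{4.8}
$$

*Step 2: rare disagreement forces the profiles together.* For $\ell>0$, define

$$
\Psi(y)=\ell^{-1}\operatorname{sgn}(y)(1-e^{-\ell|y|}).
$$

Then $\Psi'=1-\ell|\Psi|$ and, for $y\neq0$, $\Psi''=\ell^2\Psi-\ell\operatorname{sgn}y$. Since $\Psi'$ is Lipschitz, Itô's formula applies. Fix $x\in P$ and let $\Phi=\Psi(y)-\Psi(\tilde y)$. Because $\operatorname{sgn}y-\operatorname{sgn}\tilde y=2m$, the drift of $\epsilon\Phi$ is

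$$
j\big(\Psi'(y)-\Psi'(\tilde y)\big)+\tfrac12\nu\big(\ell^2\Phi-2\ell m\big)+(j-\tilde j)\Psi'(\tilde y)+\tfrac12(\nu-\tilde\nu)\Psi''(\tilde y).
$$

We have $|\Psi'(y)-\Psi'(\tilde y)|\le\ell|\Phi|$ and $|j-\tilde j|+|\nu-\tilde\nu|\le C(\|D\|+\|m\|_{L^1})$. Fix $\ell$ with $\underline\nu\ell^2/2-\bar j\ell\ge1$. The drift multiplied by $\operatorname{sgn}\Phi$ is then at least

$$
|\Phi|-C\big(|m(x,t)|+\|m\|_{L^1}+\|D\|\big).
$$

Tanaka's formula [17, Ch. VI] gives $d|\Phi|\ge\operatorname{sgn}(\Phi)\,d\Phi$. Also $\epsilon|\Phi|\le|\phi|\le C\|D\|$. Take expectations, integrate over $x\in P$, and use Eqs. (4.6) and (4.8). We obtain

$$
\mathbb E\int\!\!\int_P|\Phi|\,dx\,dt\le Cd\epsilon^{-1/2}. \tag{4.9}
$$

*Step 3: returning to $\phi$.* Let $\bar y=|\ln\epsilon|/(4\ell)$. Where $|y|,|\tilde y|\le\bar y$, we have $|\phi|\le\epsilon e^{\ell\bar y}|\Phi|=\epsilon^{3/4}|\Phi|$. By Eq. (4.9), this region contributes at most $C\epsilon^{1/4}d$ to Eq. (4.7).

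By Eq. (4.3), the remaining region has measure at most $C(R^2+1)/\bar y$ with respect to $d\mathbb P\,dt\,dx$. By Cauchy–Schwarz and Eq. (4.6), it contributes at most $Cd\sqrt{(R^2+1)/\bar y}$. Both contributions are $o(1)d$. $\square$

### 4.3. Brownian wandering of the E bump

As in [5], let $\Delta_u=(x_1+x_2)/2$ be the center of the E active region.

**Theorem 4.4.** *Let $Z_*$ be a plateau bump with $\lambda<0$, let the noise be as in Section 2, and let $Z(0)=Z_*$. Fix $\tau,t_0>0$. With probability $1-O(\epsilon^\infty)$, the solution exists on $[0,t_0/\epsilon]$ and stays within $\epsilon^{1/8}$ of the translates of $Z_*$.*

*As $\epsilon\to0$, the process $\Delta_u(t/\epsilon)$ converges in law in $C[0,t_0]$ to a Brownian motion of variance $\mathcal Dt$, where*

$$
\mathcal D=\frac1{4\alpha^2}\operatorname{Var}\Big[\sqrt{\theta_u}\big(W_u(a,1)-W_u(-a,1)\big)-\sqrt{\theta_v}\int\big(W_v(y,1)-W_v(-y,1)\big)\mu(dy)\Big].
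$$

*In particular, $\mathcal D$ is independent of $\tau$.*

*Proof.* Start from $Y_0=0$ and $X_0=0$. Drive step $i$ by

$$
W^{(i)}(x,t)=W(x+X_i,iT+t)-W(x+X_i,iT),
$$

call its outcome $(\xi_i,Y_{i+1})$, and put $X_{i+1}=X_i+\xi_i$. By spatial stationarity, the $W^{(i)}$ are independent copies of $W$. Until a step fails, $Z(\cdot+X_i,iT)=Z_*+Y_i$. Lemma 4.1 therefore gives the first assertion. By Eq. (4.1),

$$
\sup_i\mathbb E\|Y_i\|^q\le C_q'\epsilon^{q/2}\qquad\text{for each } q\ge2. \tag{4.10}
$$

*Loss of memory.* We use a weighted distance of the kind introduced in [9]. Fix $q\ge2$ with $2^{-q}\le1/(4L_0)$, and $\beta_0>0$ with $2\beta_0C_q\le1$. For $Y,\tilde Y\in\mathcal S$, define

$$
\mathcal W=1+\beta_0\epsilon^{-q/2}(\|Y\|^q+\|\tilde Y\|^q),\qquad \mathfrak d=\big(\epsilon^{-1/2}\|Y-\tilde Y\|\,\mathcal W\big)^{1/2}.
$$

Primes denote values after one step with common noise. Eq. (4.1) gives $\mathbb E\mathcal W'\le2^{-q}(\mathcal W-1)+2$.

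If $\mathcal W\ge8L_0$, then $\mathbb E\mathcal W'\le\mathcal W/(2L_0)$, and we use Eq. (4.4). If $\mathcal W<8L_0$, then $\mathbb E\mathcal W'\le2\mathcal W$, and Eq. (4.5) applies with a fixed $R$. In both cases, Cauchy–Schwarz gives

$$
\mathbb E\mathfrak d'\le2^{-1/2}\mathfrak d+O(\epsilon^\infty). \tag{4.11}
$$

Note also that $\epsilon^{-1/2}\|Y-\tilde Y\|\le C\mathfrak d\le C'\mathcal W$.

Let $\tilde Y$ be the mirror image of $Y$. The model is reflection invariant in law, so chains started from $Y$ and $\tilde Y$ have opposite mean displacements at every step. Iterating Eq. (4.11) and applying Eq. (4.4), we find, uniformly in $n\ge0$,

$$
|\mathbb E_Y\xi_n|\le C\epsilon^{1/2}2^{-n/2}\big(1+\epsilon^{-q/2}\|Y\|^q\big)+O(\epsilon^\infty). \tag{4.12}
$$

*Summing the errors.* Write

$$
\xi_i=\epsilon^{1/2}\Lambda G(Z_*)W^{(i)}(T)+e_i .
$$

The first terms are independent centered Gaussians of variance $\epsilon\mathcal DT$, since the factor $\tau$ in $\Lambda$ cancels the factor $1/\tau$ in $G$. Symmetry gives $\mathbb Ee_i=0$. Eqs. (4.2) and (4.10) give $\sup_i\|e_i\|_{L^2}=o(\epsilon^{1/2})$.

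Let $\mathcal F_i$ be generated by $W^{(0)},\dots,W^{(i-1)}$. We use the standard projection decomposition [10]

$$
e_i=\sum_{n=0}^i\big(\mathbb E[e_i|\mathcal F_{i+1-n}]-\mathbb E[e_i|\mathcal F_{i-n}]\big).
$$

For fixed $n$, the summands are martingale differences in $i$. By Eqs. (4.10) and (4.12), their $L^2$ norms are at most $C\epsilon^{1/2}\min\{o(1),2^{-n/2}\}+O(\epsilon^\infty)$. Applying Doob's inequality for each $n$ gives

$$
\Big\|\max_{l\le t_0/(\epsilon T)}\Big|\sum_{i<l}e_i\Big|\Big\|_{L^2}\le C\sum_{n\ge0}\min\{o(1),2^{-n/2}\}+O(\epsilon^\infty)\longrightarrow0 .
$$

Thus $X_l$ is uniformly close to a Brownian motion of variance rate $\mathcal D$ sampled at times $\epsilon lT$. Finally, $\Delta_u(t)=X_l+O(\delta)$ throughout step $l$. $\square$

For the bumps of Proposition 3.2, the formula becomes

$$
\mathcal D=\frac{\theta_u[C_u(0)-C_u(2a)]-2\kappa r\sqrt{\theta_u\theta_v}\,[C_c(a-b)-C_c(a+b)]+\kappa^2r^2\theta_v[C_v(0)-C_v(2b)]}{2\alpha^2}.
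$$

At the onset of the plateau, $A_{ii}=rA_{ie}$, we have $\kappa r=A_{ei}/A_{ie}$. There $\mathcal D$ agrees with the variance formula of [5] evaluated at zero I slope. Beyond onset, the I noise is weighted by the additional factor $\rho_*<1$.

### 4.4. Fragmentation of the I bump

By Eq. (4.3), $v$ is typically within $O(\epsilon)$ of threshold on the plateau. In a time $\epsilon$, both the noise and the drift move it by the same order. The noise can therefore rearrange the entire active set. Let

$$
\mathcal A(t)=\{x:\ v(x+\Delta_u(t),t)>\theta_v\}
$$

be the I active set seen from the center of the E bump.

**Theorem 4.5.** *Under the assumptions of Theorem 4.4, for every measurable $P'\subset P$ and every $\gamma>0$,*

$$
\liminf_{\epsilon\to0}\ \epsilon\int_0^{1/\epsilon}\mathbb P\big(|\mathcal A(t)\,\triangle\,P'|<\gamma\big)\,dt>0,
$$

*where $|\cdot|$ is Lebesgue measure and $\triangle$ is the symmetric difference.*

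*Proof.* We work in one step of the chain, in its own frame, with constants independent of the step. Let $y=(v-\theta_v)/\epsilon$. By Lemma 4.1 and Eq. (4.10), there is $C_1$ such that the events

$$
\Omega_t=\{t\le T',\ \|y(t)\|_{L^1(P)}\le C_1\}
$$

satisfy $\int_0^{T-\epsilon}\mathbb P(\Omega_t)\,dt\ge T/2$ for small $\epsilon$.

Define

$$
\Xi_t=\tau^{-1}\sqrt{\theta_v/\epsilon}\,\big(W_v(\cdot,t+\epsilon)-W_v(\cdot,t)\big).
$$

This Gaussian field is independent of $\Omega_t$, and its law does not depend on $t$ or $\epsilon$.

It has full support in $L^2(P)$. To see this, suppose that $\int_P\psi\,\Xi_t=0$ almost surely. Then $\int|\hat\psi|^2\hat C_v=0$. Since $\hat C_v$ is continuous, nonnegative, and not identically zero, the entire function $\hat\psi$ vanishes on an interval. Hence $\psi=0$.

Put $\chi=\mathbf 1_{P'}-\mathbf 1_{P\setminus P'}$. For each $R>0$, the event $\|\Xi_t-R\chi\|_{L^1(P)}\le1$ thus has probability $p_R>0$, independent of $\epsilon$.

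On $\{t+\epsilon\le T'\}$, the difference $y(t+\epsilon)-y(t)-\Xi_t$ has two parts on $P$. One is the drift, bounded pointwise by $\bar j$. The other is a stochastic integral of $g(v)-g(\theta_v)$, whose mean-square $L^2(P)$ norm is $O(\delta^2)$. With probability at least $p_R\mathbb P(\Omega_t)-o(1)$, we therefore have

$$
\|y(t+\epsilon)-R\chi\|_{L^1(P)}\le C_2,\qquad C_2=C_1+\bar j|P|+2 .
$$

On this event, the signs of $y(t+\epsilon)$ and $\chi$ differ on a subset of $P$ of measure at most $C_2/R$. Choose $R>2C_2/\gamma$.

The active set lies in $P_\eta$ with $\eta\to0$, and the frame differs from $\Delta_u$ by $O(\delta)$. Since translation is continuous in $L^1$, we get $|\mathcal A(t+\epsilon)\triangle P'|<\gamma$ for small $\epsilon$. Integrating in $t$ and summing over steps bounds the lower limit from below by $p_R/2$. $\square$

Taking $P'$ to be a short interval shows that the center of mass of $\mathcal A(t)$ spends a nonvanishing fraction of time in every subinterval of $(-b,b)$. Taking a union of separated intervals shows that, for each $n$, the I bump has at least $n$ pieces for a nonvanishing fraction of time.

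## 5. Discussion

Strong mutual inhibition produces a kind of bump that threshold-crossing conditions do not describe. The I profile of a plateau bump is held at threshold, and its firing rate adjusts to cancel changes in input. The inhibitory time constant then drops out of both the stability criterion and the diffusion coefficient. The transition occurs at moderate coupling: in the example (3.4), the critical I–I strength is half the E-to-I strength.

The E and I bumps are also much more distinct here than in [5]. Their centers separate by order one rather than order $\epsilon^{1/2}$. The memory survives because the E population responds to time-integrated inhibition. By Eq. (3.12) and the estimates in Lemma 4.1, the integral of $B(\rho-\rho_*)$ over one step is only of order $\epsilon^{1/2}$. A snapshot of I activity can thus be a poor readout of an accurately stored position.

Several limitations remain. The results are local, and the basin of attraction and the admissible noise level may shrink as $\tau$ grows. We take the high-gain limit before the weak-noise limit. For a sigmoidal rate, we expect fragmentation to require a gain of order $1/\epsilon$, but we have not proved this. We have also not treated the unsmoothed square-root noise or the borderline case $\lambda=0$. Finally, when $\sigma_{ii}>\sigma_{ie}$, Proposition 3.1 excludes Broad bumps at strong coupling but does not determine what replaces them. The plateau may then split into several intervals.
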